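# Sampling Designs with Prescribed Inclusion Probabilities for Exactly Unbiased Survey-Weighted Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Large health surveys are analysed by regressing many questions on a few demographic covariates, with the inverse inclusion probabilities $1/\pi_i$ as weights. In the matrix completion method of Mao, Wang and Yang (2019), this weighted projection replaces the population coefficient matrix by one that depends on the sample. We ask whether the sampling design can be chosen, without changing the $\pi_i$, so that the two agree exactly in expectation for every data matrix.

For a fixed sample size $n$ and one covariate, the answer is generically no. For $d\ge2$ covariates, we prove that it is yes if $\pi_i\le1/4$, every leverage $\ell_i$ exceeds $\pi_i/n$, and the pairwise products of the covariates satisfy a leverage condition. For well-spread covariates in a population of size $N$, the last condition reads $n\gtrsim d^2\log N$, and an explicit example shows that the order $d^2$ cannot be lowered. If the sample size may be random with mean $n$, it suffices that $20\sqrt n\,\ell_i\le\pi_i\le1/4$. When the covariates include an intercept, these designs make the generalized regression estimator of every population mean exactly unbiased. The designs are obtained as limits of explicit sampling algorithms.

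## 1 Introduction

Surveys such as the National Health and Nutrition Examination Survey ask hundreds of questions, of which only a few demographic items are answered by everyone. Mao, Wang and Yang (2019) model the answers by a regression on these covariates plus a low-rank matrix orthogonal to them. They point out that sampling destroys the orthogonality. They restore it by a design-weighted projection, which turns the population coefficient $\beta^*$ into a random coefficient $\beta^{*\prime}$.

The difference $\beta^{*\prime}-\beta^*$ does not in general have mean zero. The same nonlinearity makes the generalized regression estimator only approximately unbiased (Särndal, Swensson and Wretman, 1992). The inclusion probabilities are usually dictated by the goals of the survey, but the joint selection probabilities are free. We ask whether this freedom is enough to remove the bias exactly, for all questions at once.

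Earlier remedies are of two kinds. The first changes the estimator (Hartley and Ross, 1954; Mickey, 1959; Sanguiao Sande and Zhang, 2021). The second changes the design, as in the schemes of Lahiri (1951), Midzuno (1952) and Singh and Srivastava (1980). Its most general form is volume sampling (Dereziński and Warmuth, 2018; Dereziński, Warmuth and Hsu, 2022). Volume sampling makes least squares exactly unbiased, but it favours subjects with high leverage. The regression weights are then no longer the inverse inclusion probabilities. To our knowledge, it has not been asked whether the estimator and the inclusion probabilities can both be kept.

We obtain three main results. First, under the leverage conditions of Section 3, one can keep the estimator, the inclusion probabilities and a fixed sample size. This is so although the same task is generically impossible with one covariate. Second, if the sample size may fluctuate, upper bounds on the leverages and inclusion probabilities suffice. Third, for fixed-size designs and well-spread covariates, the sample size needed in the worst case is of order $d^2$, up to a logarithm. Volume sampling needs only $n\ge d$, so this is the price of prescribing the inclusion probabilities.

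Section 2 states the problem and describes the construction. Section 3 gives the theorems, and Section 4 gives a small exact example. Section 5 concludes. Proofs are in the Supplementary Materials.

## 2 Basic Setup

### 2.1 Notation, Assumption and Model

Let $X_N\in\mathbb R^{N\times d}$ be a known covariate matrix of rank $d$ with rows $x_i^{\rm T}$. Let $Y_N=(y_{ij})\in\mathbb R^{N\times L}$ hold the answers, with means $\theta_j=N^{-1}\sum_iy_{ij}$. Mao, Wang and Yang (2019) assume
$$Y_N=X_N\beta^*+B_N^*+\epsilon_N,\qquad X_N^{\rm T}B_N^*=0,\tag{1}$$
where $B_N^*$ has low rank and $\epsilon_N$ has mean zero.

Fix $\pi\in(0,1]^N$ and put $n=\sum_i\pi_i$. A design is the law of a random sample $S\subset\{1,\dots,N\}$. For $y\in\mathbb R^N$, define
$$G_S=\sum_{i\in S}\frac{x_ix_i^{\rm T}}{\pi_i},\qquad \widehat\beta_S(y)=G_S^{-1}\sum_{i\in S}\frac{x_iy_i}{\pi_i}.$$
Applied column by column, this gives the projected coefficient $\beta^{*\prime}=\beta^*+\widehat\beta_S(B_N^*)$.

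We call a design **unbiased** if $G_S$ is almost surely invertible and
$$\Pr(i\in S)=\pi_i\ \text{ for all }i,\qquad E\widehat\beta_S(y)=(X_N^{\rm T}X_N)^{-1}X_N^{\rm T}y\ \text{ for all }y.\tag{2}$$
The second requirement says that $E\beta^{*\prime}=\beta^*$ for every $B_N^*$ in (1). We call a design **$\delta$-efficient** if $EG_S^{-1}\preceq(1+\delta)(X_N^{\rm T}X_N)^{-1}$.

Both notions are invariant under invertible linear changes of the covariates, so we take $X_N^{\rm T}X_N=I$ unless stated otherwise. The leverage of subject $i$ is then $\ell_i=\|x_i\|^2$. Put $h_i=\ell_i/\pi_i$, and note that $\sum_i\pi_ih_i=d$.

### 2.2 Non-existence of Unbiased Designs

Elementary arguments show that (2) can fail in simple situations.

**Proposition 1.** *Every unbiased design has the following properties.*

*(a) $\pi_i\ge\ell_i$ for all $i$.*

*(b) If $\pi_i=1$, then $G_Sx_i=x_i$ almost surely.*

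*(c) If $d=1$, all $x_i\neq0$ and the sample size is fixed, then $G_S=1$ almost surely.*

*(d) Suppose that $X_N$ contains an intercept, all inclusion probabilities equal $n/N$, and the sample size is fixed. If $x_i$ equals the population mean $\bar x$, then every possible sample containing $i$ has covariate mean exactly $\bar x$.*

Parts (b)–(d) demand exact balance, which is exceptional. If $N>d$ and $\pi$ is not a census, the equations in (b) and (c) fail for every $S$ for almost every $X_N$. The equation in (d) cannot hold if $2\le n<N$ and the values of one covariate on the other subjects are linearly independent over the rationals.

### 2.3 Construction of the Design

We work with fractional samples $q\in[0,1]^N$, of size $|q|=\sum_iq_i$. Put $a_i=x_i/\sqrt{\pi_i}$ and
$$G(q)=\sum_iq_ia_ia_i^{\rm T},\qquad h_i(q)=a_i^{\rm T}G(q)^{-1}a_i,\qquad W(q)=G(q)^{-1}(q_1a_1,\dots,q_Na_N).$$
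Then $G(\pi)=I$, and the second requirement in (2) is $EW(1_S)=W(\pi)$.

For a set $J$ of $d$ subjects, let $v_J=\det(a_i:i\in J)^2$. Let $\mathrm{Vol}(q)$ be the law with $\Pr(J)\propto v_J\prod_{i\in J}q_i$. Let $\mathcal F\subset\mathbb R^N$ be the space of vectors
$$f_i=\alpha+a_i^{\rm T}Ma_i,\qquad \alpha\in\mathbb R,\ M\in\mathbb R^{d\times d},$$
and let $k=\dim\mathcal F\le1+d(d+1)/2$.

With the weights $1/\pi_i$ held fixed, the designs satisfying $EW(1_S)=W(\pi)$ form a convex set. It therefore suffices to find, for each $c\in\mathbb R^N$, one such design with $E\,c^{\rm T}(1_S-\pi)\le0$. For a fixed sample size we may assume $c^{\rm T}\pi=0$. We choose a small $\varepsilon>0$, start from $q=\pi$, and take four steps, each of which preserves the expectation of $W$.

1. **Steering.** Visit the subjects with $c_i<0$ in a fixed order. Let $\xi_i$ have the base law of $\frac18\mathrm{Bern}(8\varepsilon\pi_i)-\varepsilon\pi_i$. Draw $\xi_i$ from this law multiplied by the density $1+\xi_ih_i(q)$, and add it to $q_i$. Make no further changes once $|q|>(1+\varepsilon)n$.
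2. **Rescaling.** Set $q'=(n+k)q/|q|$.
3. **Balancing.** Replace $q'$ by a random $Q$ with mean $q'$, the same size, the same matrix $G$, and at most $k$ fractional coordinates. Lemma 3 gives the details.
4. **Landing.** Draw $J\sim\mathrm{Vol}(Q)$ and an independent Poisson sample $U$ with probabilities $Q$. Let $S$ consist of $J$ and a simple random sample of $n-d$ subjects from $U\setminus J$.

The first step is the essential one. A random perturbation of subject $i$ raises its expected share of the sample in proportion to $|q|h_i(q)-1$. When all these numbers are positive, the inclusion probabilities can be pushed in any direction at no cost in bias. The balancing step makes the disturbance caused by landing smaller than this push.

### 2.4 Comparison with Volume Sampling and Balanced Sampling

Volume sampling of size $n$ makes unweighted least squares unbiased. Its inclusion probabilities are $\{n-d+(N-n)\ell_i\}/(N-d)$, which for $n<N$ are equal only when the leverages are equal. The rescaled version of Dereziński, Warmuth and Hsu (2022) allows weights $1/\pi_i$, but selects subject $i$ on average $\ell_i+(1-d/n)\pi_i$ times. This equals $\pi_i$ only when $\pi_i\propto\ell_i$. From this work we borrow tilting by a determinant, and the device of completing a determinantal basis with further subjects. For $d=1$, that device is due to Midzuno (1952).

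A design exactly balanced on all products $x_{iu}x_{iv}$ would satisfy (2), but such designs rarely exist. The cube method (Deville and Tillé, 2004) balances up to a rounding error, and our third step uses its flight phase. Loonis and Mary (2019) construct determinantal designs with prescribed inclusion probabilities, with the Horvitz–Thompson estimator as their object.

### 2.5 Estimation of $\theta_j$

Let $r_{ij}$ be the response indicators, defined for the whole population. Assume that $p_{ij}=\Pr(r_{ij}=1\mid X_N,Y_N)$ is positive and known. Let $z_j$ have entries $r_{ij}y_{ij}/p_{ij}$, and put
$$\widehat\theta_j=\bar x^{\rm T}\widehat\beta_S(z_j).$$
With an intercept and full response, this is the generalized regression estimator.

The vectors $\widehat\beta_S(z_j)$ are the columns of the coefficient estimator of Mao, Wang and Yang (2019), computed with known $p_{ij}$ and no ridge penalty. Under (1) and (2), that estimator is exactly unbiased for $\beta^*$ itself.

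## 3 Theoretical Properties

Define
$$H=n\max_ih_i,\qquad g=n\min_ih_i-1,\qquad \Lambda=\max_i\ \sup_{0\ne f\in\mathcal F}\frac{f_i^2}{\sum_l\pi_lf_l^2}.$$
We use the following conditions.

- **C1.** $\pi_i\le1/4$ for all $i$.
- **C2.** $n$ is an integer and $g>0$.
- **C3.** $\kappa^4\Lambda\log N\le c_0$, where $\kappa=H/g$ and $c_0>0$ is a sufficiently small absolute constant.

Condition C1 excludes the certainty units of Proposition 1(b). Condition C2 requires $\ell_i>\pi_i/n$, which forces $d\ge2$. With an intercept and equal probabilities, $g$ is the smallest squared Mahalanobis distance of a subject from $\bar x$. Proposition 1(d) thus shows that $g=0$ cannot be allowed. In this setting, one binary covariate with population proportion $s$ already gives $g\ge\min\{s/(1-s),(1-s)/s\}$.

Condition C3 bounds the leverages of the products of the covariates. Suppose that, on the original scale, the covariates are bounded, $\pi_i\asymp n/N$, and the eigenvalues of $N^{-1}X_N^{\rm T}X_N$ are of order one. Then $H=O(d)$. If also $\|x_i\|^2\asymp d$ and $d$ exceeds a constant, then $\kappa=O(1)$. If the non-redundant variables among $x_{iu}x_{iv}$ and $N\pi_i/n$ have a second moment matrix with eigenvalues bounded below, then $n\Lambda=O(d^2)$. We call the covariates *well spread* when $\kappa=O(1)$ and $n\Lambda=O(d^2)$. In that case C3 holds once $n\ge Cd^2\log N$.

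**Theorem 1.** *Under Conditions C1–C3, there is an unbiased design of fixed size $n$ that is $(4d^2/n)$-efficient.*

If the sample size may vary, C2 and C3 can be replaced by an upper bound on the leverages. The next theorem includes the case $d=1$.

**Theorem 2.** *Under Condition C1 and $n\ge400H^2$, there is an unbiased design that is $(20H/\sqrt n)$-efficient and has $\operatorname{var}|S|\le225H^2n$.*

The following example shows that the order $d^2$ in Theorem 1 cannot be lowered.

**Theorem 3.** *There is an absolute constant $\mu$ with the following property. For every sufficiently large power of two $d$, there is a population with an intercept, all $\pi_i=1/4$, an integer $n\ge d^2/4$, and*
$$g>0,\qquad\kappa\le\mu,\qquad H\le\mu d,\qquad n\Lambda\le2d^2,$$
*for which every unbiased design has $\operatorname{var}|S|\ge nd$. In particular, no unbiased design has fixed size.*

In this example $\max_ih_i=O(1/d)$, so small leverages alone are not enough. Even the size variance of Poisson sampling, which is at most $n$, is too small.

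**Theorem 4.** *Suppose that $X_N$ contains an intercept and the design is unbiased and $\delta$-efficient.*

*(a) For every $Y_N$ and $j$, we have $E\widehat\theta_j=\theta_j$ over sampling and response.*

*(b) Suppose that response is complete. Let $y_{1j},\dots,y_{Nj}$ be independent of each other and of $S$, with means $x_i^{\rm T}\beta_j$ and variances $\sigma_{ij}^2$. Then*
$$E(\widehat\theta_j-\theta_j)^2\le\frac1{N^2}\sum_i\Big(\frac1{\pi_i}-1\Big)\sigma_{ij}^2+\delta\max_i\frac{\sigma_{ij}^2}{N\pi_i}.$$

The first term is the lower bound of Godambe and Joshi (1965) for design-unbiased estimators with these inclusion probabilities. If $\pi_i\asymp n/N$ and the variances are comparable, the design of Theorem 1 attains it up to a factor $1+O(d^2/n)$.

## 4 Illustration

Take an intercept and two binary covariates, whose four cells contain $8,8,8,4$ subjects. Let $n=6$ and $\pi_i=3/14$. This population is too small for C3, but (2) can be checked by hand.

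Sample at random within cells, given the counts $n_1,\dots,n_4$. The additive fit assigns to cell $s$ the share $\phi_s=n_s^{-1}/\sum_tn_t^{-1}$ of the interaction contrast as its residual. An empty cell receives the whole share. The projection is therefore unbiased if $E\phi$ equals its population value $(1,1,1,2)/5$.

Consider the following design, with the first three counts placed in random order.

| Counts | Probability | $\phi_4$ |
|---|---|---|
| $(2,2,2,0)$ | $5/35$ | $1$ |
| $(2,2,1,1)$ | $27/35$ | $1/3$ |
| $(3,2,0,1)$ | $3/35$ | $0$ |

Here $En_4=6/7$ and $E\phi_4=2/5$, so (2) holds by symmetry. Rounding the proportional allocation keeps the inclusion probabilities but gives $E\phi_4=3/7$. Volume sampling gives $E\phi_4=2/5$ but has inclusion probabilities $0.208$ and $0.252$.

## 5 Concluding Remarks

Under leverage conditions, the bias of the survey-weighted projection can be removed through the joint selection probabilities alone.

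Several questions remain. First, Theorems 1 and 2 are existence results. The algorithm in Lemma 2 satisfies the second requirement of (2) exactly, but after $T$ rounds it matches $\pi$ only to within $(N/T)^{1/2}$. We do not give an exact polynomial-time sampler. Second, we do not know whether the logarithm in C3 is needed, and the power of $\kappa$ is not optimized. Third, when the sample size may vary without restriction, we do not know whether C1 and $\pi_i\ge C\ell_i$ suffice.

## Supplementary Materials

Below, $C$ and the constants in $O(\cdot)$ are absolute.

### S1 Preliminary Lemmas

Write $q^J=\prod_{i\in J}q_i$. Cramer's rule and the Cauchy–Binet formula give
$$\det G(q)=\sum_Jv_Jq^J,\qquad \det G(q)\,W(q)=\sum_{J:v_J>0}v_Jq^J\,W(1_J).\tag{3}$$
The second formula is the classical expression of least squares as an average of exact fits (Ben-Tal and Teboulle, 1990).

For $J\sim\mathrm{Vol}(q)$, it follows that $EW(1_J)=W(q)$. Since $a_i^{\rm T}W(1_J)e_i$ is the indicator of $i\in J$, we also get $\Pr(i\in J)=q_ih_i(q)$. By Cauchy–Binet again, the adjugate $\operatorname{adj}G(q)\succeq0$ is affine in each $q_i$ and homogeneous of degree $d-1$.

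**Lemma 1.** *Let $J\sim\mathrm{Vol}(q)$ and $S\supset J$. Suppose that $\Pr(J,S)=v_J\varphi(S)$ for all $J\subset S$ and some function $\varphi$. Then $G_S$ is invertible and $EW(1_S)=W(q)$.*

*Proof.* Given $S$, the set $J$ has law $\mathrm{Vol}(1_S)$. Hence $EW(1_S)=EW(1_J)=W(q)$. ∎

The next lemma is the approachability argument of Blackwell (1956).

**Lemma 2.** *Let $\mathcal D$ be a closed convex set of designs. Suppose that for each $c\in\mathbb R^N$ some member has $E\,c^{\rm T}(1_S-\pi)\le0$. Then some member has inclusion probabilities $\pi$.*

*Proof.* Set $c_1=0$. Draw $S_t$ from the design for $c_t$, and put $c_{t+1}=c_t+1_{S_t}-\pi$. Then $E\|c_{t+1}\|^2\le E\|c_t\|^2+N$. For $\tau$ uniform on $\{1,\dots,T\}$, the law of $S_\tau$ lies in $\mathcal D$. Its inclusion vector $\pi+Ec_{T+1}/T$ is within Euclidean distance $(N/T)^{1/2}$ of $\pi$. Let $T\to\infty$ and use compactness. ∎

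We will use the inequalities
$$d\le H\le n\Lambda,\qquad d\le k\le n\Lambda.\tag{4}$$
The first follows from $\sum_i\pi_ih_i=d$. For the second, let $i$ maximize $h_i$ and take $f_l=(a_i^{\rm T}a_l)^2$. Then $f_i^2=h_i^4$ and $\sum_l\pi_lf_l^2\le h_i^3$. The third holds because the matrices $a_ia_i^{\rm T}$ of a basis are linearly independent. For the fourth, take a $\pi$-orthonormal basis $f^1,\dots,f^k$ of $\mathcal F$, and sum $\sum_s(f_i^s)^2\le\Lambda$ against $\pi_i$.

**Lemma 3 (balancing).** *Assume C1, $\pi_i/2\le q_i\le1/2$ for all $i$, and $\eta:=(72\Lambda\log N)^{1/2}\le1/2$. There is a random $Q\in[0,1]^N$ with at most $k$ fractional coordinates such that*
$$EQ=q,\qquad |Q|=|q|,\qquad G(Q)=G(q),\qquad E\{Q_i(1-Q_i)\}\le7\eta q_i.$$

*Proof.* Let $K$ be the reproducing kernel of $\mathcal F$ for the inner product $\sum_iq_if_if_i'$. Then $|K_{il}|\le2\Lambda$ and $\sum_lq_lK_{il}^2=K_{ii}\le2\Lambda$. Take independent $u_i\sim\mathrm{Bern}(q_i)$, and put
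$$Z_i=\sum_lK_{il}(u_l-q_l),\qquad \zeta_i=u_i-q_i-q_iZ_i.$$
Then $E\zeta=0$, and $\zeta^{\rm T}f=0$ for all $f\in\mathcal F$.

Let $\mathcal E=\{\max_i|Z_i|\le\eta\}$. A single term of $Z_i$ is at most $2\Lambda\le\eta/2$ in absolute value. Bernstein's inequality for the other terms gives, for every $l$,
$$\Pr(\mathcal E^c\mid u_l)\le2N\exp\{-\eta^2/(18\Lambda)\}=2N^{-3}\le\eta/4.$$
The last step uses $\Lambda\ge1/N$. Hence $b=E(\zeta1_{\mathcal E})=-E(\zeta1_{\mathcal E^c})$ satisfies
$$|b_i|\le q_i(\eta/2+E|Z_i|)\le q_i(\eta/2+\sqrt{2\Lambda})\le\eta q_i.$$

Put $Q'=q+(1-2\eta)(\zeta1_{\mathcal E}-b)$. It has mean $q$, and $Q'-q\perp\mathcal F$. On $\mathcal E$ we have $Q_i'=(1-2\eta)u_i+t_i$ with $0\le t_i\le4\eta q_i\le2\eta$. Off $\mathcal E$ we have $0\le Q_i'\le2q_i$. Thus $Q'\in[0,1]^N$ and
$$E\{Q_i'(1-Q_i')\}\le2\eta q_i+4\eta q_i+\eta q_i/2\le7\eta q_i.$$

Finally, let $Q$ be a random vertex of the polytope $\{p\in[0,1]^N:p-q\perp\mathcal F\}$ with conditional mean $Q'$. A vertex has at most $k$ fractional coordinates. The last bound persists because $t(1-t)$ is concave. ∎

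**Lemma 4 (landing).** *Let $n$ be an integer with $n\ge2d$ and $n\ge k$. Let $Q\in[0,1]^N$ have size $n+k$, at most $k$ fractional coordinates, and $G(Q)\succeq I/2$. Put $\rho=(n-d)/(n+k-d)$. The sample of Step 4 has size $n$ and satisfies*
$$EW(1_S)=W(Q),\qquad EG_S^{-1}\preceq(1+4k/n)\,G(Q)^{-1},$$
$$|\Pr(i\in S)-\rho Q_i|\le C(H/n)\,Q_i(1-Q_i+k/n).$$

*Proof.* At least $n$ coordinates of $Q$ equal one, and at most $n+2k$ are positive. So $V=J\cup U$ has size $m\in[n,n+2k]$, and the step is well defined. For $J\subset S\subset V$,
$$\Pr(J,V,S)=\frac{v_J}{\det G(Q)}\Pr(U=V)\binom{m-d}{n-d}^{-1}.$$
Lemma 1 gives the first claim.

Summing over $J\subset S$ replaces $v_J$ by $\det G_S$. The sum of $\operatorname{adj}G_S$ over all $S\subset V$ of size $n$ is $\binom{m-d+1}{n-d+1}\operatorname{adj}G_V$. Therefore
$$EG_S^{-1}\preceq\frac{n+2k-d+1}{n-d+1}\cdot\frac{E\operatorname{adj}G_U}{\det G(Q)}\preceq(1+4k/n)\,G(Q)^{-1}.$$

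For the last claim, put $M=n+k-d$ and condition on a set $J\not\ni i$. Then $\Pr(i\in S\mid J)=\rho Q_iE(M/Z)$, where $Z=1+|U\setminus(J\cup\{i\})|\ge n-d$. We have $\operatorname{var}Z\le k$ and
$$EZ-M=b:=1-Q_i+\sum_{l\in J}(1-Q_l)\in[0,d+1].$$
The identity $M/Z=1-(Z-M)/M+(Z-M)^2/(MZ)$ gives $E(M/Z)=1+O(b/n+k/n^2)$.

Since $h_l(Q)\le2H/n$,
$$E\sum_{l\in J}(1-Q_l)=\sum_lQ_l(1-Q_l)h_l(Q)\le kH/n.$$
Averaging over $J$ yields
$$\Pr(i\in S)=\rho Q_i+Q_ih_i(Q)(1-\rho Q_i)+Q_i\,O\{(1-Q_i)/n+kH/n^2\}.$$
It remains to note that $1-\rho Q_i\le1-Q_i+2k/n$. ∎

### S2 Proof of Theorem 1

Let $\mathcal D$ consist of the designs on samples of size $n$ with invertible $G_S$ that satisfy $EW(1_S)=W(\pi)$ and $EG_S^{-1}\preceq(1+4k/n)I$. This set is closed and convex. Since $d\ge2$, we have $k\le d^2$, so it suffices to verify the hypothesis of Lemma 2.

Adding a constant to $c$ changes nothing, and any member of $\mathcal D$ serves for a constant $c$. We may therefore assume
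$$\sum_i\pi_ic_i=0,\qquad\sum_i\pi_i|c_i|=n.$$
Take $\varepsilon=\varepsilon_0/\kappa$ for a small absolute constant $\varepsilon_0\le1/8$, and choose $c_0$ small in terms of $\varepsilon_0$. By (4) and C3, $1/n\le k/n\le\Lambda\le\varepsilon^4$.

**Basic properties of Step 1.** Write $E_0$ for expectation under the base law. Then $E_0\xi_i=0$, $E_0|\xi_i|\le2\varepsilon\pi_i$, and
$$\varepsilon\pi_i/16\le s_i:=E_0\xi_i^2\le\varepsilon\pi_i/8.$$
Throughout the step, $(1-\varepsilon)\pi_i\le q_i\le3/8$ and $(1-\varepsilon)n\le|q|\le(1+2\varepsilon)n$. Hence $G(q)^{-1}\preceq2I$ and $h_i(q)\le2h_i\le2\Lambda$. Each tilting density therefore lies in $(0,2]$.

The density equals $\det G(q+\xi_ie_i)/\det G(q)$. By (3), $\det G(q)\,W(q)$ is affine in $q_i$, so $W(q)$ is a martingale. In particular, so is $q_ih_i(q)=a_i^{\rm T}W(q)e_i$. As $q_i=\pi_i$ until subject $i$ is visited,
$$Eh_i(q)=h_i\quad\text{just before the turn of subject }i.\tag{5}$$

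The increments of $|q|$ have conditional means summing to at most $2\Lambda\sum_is_i\le\varepsilon n/2$. Their conditional second moments sum to at most $\varepsilon n/4$. By the maximal inequality for martingales, the step stops early with probability at most $1/(\varepsilon n)\le\varepsilon$.

**The gain from Step 1.** Let $\psi(q)=c^{\rm T}q/|q|$, which starts at zero. At every time,
$$E|\psi|\le\frac2n\sum_{l:c_l<0}|c_l|\,2E_0|\xi_l|\le8\varepsilon.$$
With $m=|q|$, a move at $i$ changes $\psi$ by $\xi_i(c_i-\psi)/(m+\xi_i)$. Because $E_0\xi_i=0$, the conditional mean of this change is
$$(c_i-\psi)\,E_0\frac{\xi_i\{1+\xi_ih_i(q)\}}{m+\xi_i}=(c_i-\psi)\{mh_i(q)-1\}\,E_0\frac{\xi_i^2}{m(m+\xi_i)}.$$
Write it as $(c_i-\psi)s_iT_i/n^2$, with $T_i=0$ if the step has stopped.

Before stopping, $T_i=nh_i(q)-1+O(\varepsilon H)$, and always $|T_i|\le CH$. By (5) and the bound on stopping,
$$ET_i\ge g-C\varepsilon H\ge g/2$$
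when $\varepsilon_0$ is small. Since $\sum_{c_i<0}\pi_i|c_i|=n/2$, the final value of $\psi$ satisfies
$$nE\psi\le-g\varepsilon/64+CH\varepsilon^2\le-g\varepsilon/128.\tag{6}$$

**Efficiency of Step 1.** Abbreviate $G=G(q)$. By the Sherman–Morrison formula, a move at $i$ changes $|q|G^{-1}$ by the conditional mean
$$s_i\{h_i(q)G^{-1}-G^{-1}a_ia_i^{\rm T}G^{-1}\}\preceq4s_ih_iI.$$
At the end of the step, therefore, $E\{|q|G(q)^{-1}\}\preceq(n+\varepsilon d/2)I\preceq(n+k)I$.

**Steps 2–4.** Rescaling leaves $W$ and $\psi$ unchanged, and its factor lies in $[4/5,9/7]$. Thus
$$\pi_i/2\le q_i'\le1/2,\qquad Eq_i'\le2\pi_i,\qquad EG(q')^{-1}\preceq I.$$
Apply Lemma 3 conditionally on $q'$. Since $G(Q)=G(q')$, the matrix $W(Q)$ is linear in $Q$ and has conditional mean $W(q')$. Lemma 4 now shows that the final design lies in $\mathcal D$.

The two lemmas also give
$$E\,c^{\rm T}1_S\le\rho(n+k)E\psi+C\frac Hn\sum_i|c_i|(7\eta+k/n)\,2\pi_i.$$
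Use (6), $\rho(n+k)\ge n/2$ and $k/n\le\eta\le(72c_0)^{1/2}\kappa^{-2}$. The right side is at most
$$\frac H{\kappa^2}\Big(-\frac{\varepsilon_0}{256}+C\sqrt{c_0}\Big),$$
which is negative for small $c_0$. Lemma 2 completes the proof. ∎

### S3 Proof of Theorem 2

Put $\omega=5H/\sqrt n\le1/4$. Fix $c\in\mathbb R^N$, and write $c(A)=\sum_{i\in A}c_i$.

Draw $J\sim\mathrm{Vol}(\pi)$ and an independent Poisson sample $U$ with probabilities $2\pi$. Let $V=J\cup U$. Form $S$ by keeping $J$ and keeping each other member of $V$ independently with probability
$$\rho=\tfrac12-\omega\operatorname{sign}c(V).$$
As $\mathrm{Vol}(\pi)=\mathrm{Vol}(2\pi)$,
$$\Pr(J,V,S)=\frac{v_J}{\det G(2\pi)}\Pr(U=V)\,\rho^{|S|-d}(1-\rho)^{|V|-|S|}.$$
Since $\rho$ depends only on $V$, Lemma 1 gives $EW(1_S)=W(\pi)$.

The properties of the adjugate give $E(G_S^{-1}\mid V)\preceq\rho^{-1}G_V^{-1}$ and $EG_V^{-1}\preceq I/2$. Hence $EG_S^{-1}\preceq(1-2\omega)^{-1}I\preceq(1+4\omega)I$.

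For the sample size, write
$$|S|-n=\{|S|-E(|S|\mid V)\}+(1-\rho)d+\rho(|V|-2n)+n(2\rho-1).$$
The four terms have $L^2$ norms at most $\sqrt n$, $d$, $\sqrt{2n}+d$ and $10H\sqrt n$. Thus $E(|S|-n)^2\le225H^2n$.

These three properties define a closed convex set of designs, so it remains to check the hypothesis of Lemma 2. Since $\Pr(i\in J)=\ell_i\le H\pi_i/n$,
$$Ec(S)=E\{\rho c(V)+(1-\rho)c(J)\}\le c^{\rm T}\pi-\omega E|c(U)|+\frac{3H}{2n}\sum_i\pi_i|c_i|.$$

Let $U'$ be an independent copy of $U$, and let $D$ be their symmetric difference. Then $2\pi_i\le\Pr(i\in D)\le4\pi_i$. Given $D$, the difference $c(U)-c(U')$ is a sum of $c_i$, $i\in D$, with independent random signs. Khintchine's inequality with constant $2^{-1/2}$ (Szarek, 1976), followed by the Cauchy–Schwarz and Jensen inequalities, gives
$$E|c(U)|\ge\frac1{2\sqrt2}E\Big(\sum_{i\in D}c_i^2\Big)^{1/2}\ge\frac1{2\sqrt2}\sum_i\frac{|c_i|\Pr(i\in D)}{\sqrt{1+4n}}\ge\frac{\sum_i\pi_i|c_i|}{\sqrt{10n}}.$$
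As $5/\sqrt{10}>3/2$, we obtain $Ec(S)\le c^{\rm T}\pi$. ∎

### S4 Proof of Theorem 3

**A necessary inequality.** Let all $\pi_i=1/4$, and split the population into parts $\mathcal A$ and $\mathcal B$. Suppose that $K=\sum_{\mathcal B}x_ix_i^{\rm T}\preceq I/4$. Put
$$\Delta_{\mathcal A}=G_{S\cap\mathcal A}-(I-K),\qquad\Delta_{\mathcal B}=G_{S\cap\mathcal B}-K.$$
We claim that every unbiased design satisfies
$$E\|\Delta_{\mathcal B}\|_F^2\le169\,E\|\Delta_{\mathcal A}\|_F^2.\tag{7}$$

By (2), $EG_S=I$ and $EG_{S\cap\mathcal B}=E(G_S^{-1}G_{S\cap\mathcal B})=K$. Hence
$$F=\operatorname{tr}\{(I-G_S^{-1})(G_{S\cap\mathcal B}-G_SK)\}$$
has mean zero.

Let $v$ be a unit eigenvector of $G_S$, with eigenvalue $\lambda\in(0,4]$. Put $b=v^{\rm T}G_{S\cap\mathcal B}v\in[0,\lambda]$, $w=v^{\rm T}Kv\le1/4$ and $\alpha=v^{\rm T}\Delta_{\mathcal A}v=\lambda-b-1+w$. The contribution of $v$ to $F$ is
$$(\lambda-1)(b/\lambda-w)=\lambda^{-1}\{(1-w)(\lambda-1)^2-\alpha(\lambda-1)\}.$$
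If $\lambda\ge1/2$, the right side is at least $(\lambda-1)^2/8-2\alpha^2$. If $\lambda<1/2$, the left side is at least $-1$ and $\alpha\le-1/4$. In both cases the contribution is at least $(\lambda-1)^2/8-18\alpha^2$.

Summing over an eigenbasis and taking expectations gives $E\|G_S-I\|_F^2\le144E\|\Delta_{\mathcal A}\|_F^2$. The triangle inequality yields (7).

**The population.** We now give the covariates before normalization. Index their coordinates by the field $\mathbb F_d$.

Part $\mathcal A$ has $d^2$ subjects, indexed by $(\alpha,\beta)\in\mathbb F_d^2$, with
$$x_u=(-1)^{\operatorname{Tr}(\alpha u+\beta u^3)},\qquad u\in\mathbb F_d,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. This is the standard array from BCH codes (Alon, Babai and Itai, 1986). The coordinate $u=0$ is the intercept.

For $u\ne v$, the pair $(u+v,u^3+v^3)$ is nonzero and determines $uv$, and hence $\{u,v\}$. The products $x_ux_v$ are therefore distinct nontrivial characters. It follows that $\sum_{\mathcal A}x_ix_i^{\rm T}=d^2I$. By Bessel's inequality, for any real $\xi_i$,
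$$\Big\|\sum_{\mathcal A}\xi_ix_ix_i^{\rm T}\Big\|_F^2\le d\Big(\sum_{\mathcal A}\xi_i\Big)^2+2d^2\sum_{\mathcal A}\xi_i^2.\tag{8}$$

Let $\gamma=2^{-24}$ and $d\ge1/\gamma$. Take a simple $\gamma d$-regular bipartite graph on two disjoint sets of $d/4$ nonzero field elements. For each of its $\gamma d^2/4$ edges $uv$, part $\mathcal B$ has one subject with
$$x=e_0+t(e_u-e_v),\qquad t^2=d/(16\gamma).$$
The graph Laplacian has norm at most $2\gamma d$, so
$$\Big\|\sum_{\mathcal B}x_ix_i^{\rm T}\Big\|\le\max(2|\mathcal B|,\,4t^2\gamma d)=d^2/4.$$
Thus $d^2I\preceq X_N^{\rm T}X_N\preceq\frac54d^2I$, and $K\preceq I/4$ after normalization.

We have $d^2\le N\le2d^2$, and $n=N/4$ is an integer. Since $nh_i=N\ell_i$ and $d\le\|x_i\|^2\le1+d/(8\gamma)$, we get $g\ge d/2$ and $H\le d/\gamma$. Also $\Lambda\le4$, so $n\Lambda\le2d^2$. The stated bounds hold with $\mu=2/\gamma$.

**The variance of the size.** Put $\xi_i=1\{i\in S\}-1/4$ and $s=\sum_{\mathcal B}\xi_i$. By (8),
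$$\Big\|\sum_{\mathcal A}\xi_ix_ix_i^{\rm T}\Big\|_F^2\le2ds^2+2d(|S|-n)^2+2d^4.$$
In $\sum_{\mathcal B}\xi_ix_ix_i^{\rm T}$, the two entries belonging to edge $i$ equal $-t^2\xi_i$, and $|\xi_i|\ge1/4$. The diagonal entries with $u\ne0$ sum to $2t^2s$. Therefore
$$\Big\|\sum_{\mathcal B}\xi_ix_ix_i^{\rm T}\Big\|_F^2\ge\frac{t^4|\mathcal B|}8+\frac{4t^4s^2}d\ge2048d^4+530ds^2.$$

Undoing the normalization changes the constant in (7) to at most $169(5/4)^2<265$. Hence
$$2048d^4\le530\,(d\operatorname{var}|S|+d^4).$$
This gives $\operatorname{var}|S|\ge d^3\ge nd$. ∎

### S5 Proofs of Proposition 1 and Theorem 4

*Proposition 1.* Condition (2) implies $E(G_S^{-1}\mid i\in S)\,x_i=x_i$. Since $a_i^{\rm T}G_S^{-1}a_i\le1$ for $i\in S$, part (a) follows.

In (b), $E(x_i^{\rm T}G_Sx_i\mid i\in S)=\|x_i\|^2$ because $EG_S=I$. In (d), the same equality holds because $x_i^{\rm T}x_l=1/N$ for every $l$ and $|S|=n$. In both cases
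$$E\{\|G_S^{1/2}x_i-G_S^{-1/2}x_i\|^2\mid i\in S\}=0,$$
so $G_Sx_i=x_i$ whenever $i\in S$. In (d), $G_Sx_i$ is the sample mean of the covariates.

In (c), summing $E(1\{i\in S\}/G_S)=\pi_i$ over $i$ gives $E(1/G_S)=1=EG_S$. Equality in Jensen's inequality forces $G_S=1$.

For the claim about almost every $X_N$, fix $S$ and a subject $l$ with $\pi_l<1$. The equations in (b) and (c) are rational in the unnormalized covariates. The one in (b) fails when $x_i=x_l$ is nonzero and orthogonal to all other rows. The one in (c) fails when $x_l$ dominates the other values. Neither holds identically, so each holds only on a null set. ∎

*Theorem 4.* Put $t=\sum_ix_i$. With an intercept, $t^{\rm T}x_i=1$ and $\|t\|^2=N$. By (2), the design expectation of $\widehat\theta_j$ is $N^{-1}\sum_ir_{ij}y_{ij}/p_{ij}$, whose mean is $\theta_j$. This proves (a).

For (b), let $I_i=1\{i\in S\}$ and $w_i=t^{\rm T}G_S^{-1}x_i$. Since $\sum_iI_iw_ix_i/\pi_i=t$,
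$$N(\widehat\theta_j-\theta_j)=\sum_i(I_iw_i/\pi_i-1)(y_{ij}-x_i^{\rm T}\beta_j).$$
By (2), $E(I_iw_i)=EI_i=\pi_i$, and so
$$E(I_iw_i/\pi_i-1)^2=\pi_i^{-1}-1+\pi_i^{-2}E\{I_i(w_i-1)^2\}.$$
Finally,
$$\sum_i\pi_i^{-1}E\{I_i(w_i-1)^2\}=t^{\rm T}E(G_S^{-1}-2I+G_S)\,t\le\delta N.$$
Combining the last three displays proves (b). ∎
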